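# Multi-Buffer Simulation with Advice Is Complete Exactly over Transitive Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation with unbounded buffers establishes a trace inclusion between two Büchi automata exactly when a continuous map between their accepting runs witnesses it. We determine how far continuity has to be relaxed to obtain all valid inclusions. If the independence graph is a transitive forest, it suffices to give Duplicator one natural number as advice, chosen with knowledge of Spoiler's whole run. Every inclusion then has a witness of Baire class 2, and the inclusion problem is in $\Pi^0_1$. Over every other trace alphabet, some inclusion between deterministic automata has no Borel witness, and the inclusion problem is $\Pi^1_2$-complete. Over these alphabets, the least Baire classes of witnesses include all recursive ordinals and have supremum $\delta^1_2$, and the existence of a Borel witness is $\Sigma^1_2$-complete.

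## 1 Introduction

A simulation explains an inclusion between two automata by showing how to turn accepting runs of the first into accepting runs of the second. It is usually presented as a game in which Spoiler builds one run and Duplicator builds the other. Such games are incomplete, since the right answer may depend on moves that Spoiler has yet to make. The gap can be narrowed by giving Duplicator several pebbles [5] or a buffer [11].

Hutagalung, Hundeshagen, Kuske, Lange and Lozes [9, 10] extended this approach to Mazurkiewicz traces. Their multi-buffer game approximates the inclusion $L(\mathcal A)\subseteq[L(\mathcal B)]_\sigma$ of one Büchi language in the trace closure of another, which is undecidable in general [15]. This inclusion holds iff it has a *witness*, that is, a function sending each accepting run of $\mathcal A$ to an accepting run of $\mathcal B$ on an equivalent word. With unbounded buffers, Duplicator wins iff there is a continuous witness [9, Thm. 18]. Hutagalung [8] later related bounded buffers to Lipschitz witnesses for a restricted class of automata.

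This paper asks what must be added to the game to capture *all* inclusions. We show that either very little is needed or no Borel construction suffices. The first case occurs exactly when the independence graph is a *transitive forest*, meaning that it has no induced path or cycle on four vertices.

These graphs are familiar from finite traces. Aalbersberg and Hoogeboom [1] showed that they characterise decidability of the disjointness problem for rational trace languages. For infinite traces, hardness is known over particular alphabets. Finkel, Ressayre and Simonnet [7] constructed non-Borel rational trace languages. Finkel [6] proved that inclusion of infinitary rational relations is $\Pi^1_2$-complete, which is essentially the case of the four-cycle. Since having a Borel witness is a $\Sigma^1_2$ property, his theorem already implies that some inclusions of that kind have none. We locate the exact boundary, prove completeness on one side of it, and measure the complexity of witnesses on the other.

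Several ingredients are borrowed. For a single buffer, the completeness theorem is close to the fact that Büchi automata can be made deterministic after a finite guess [4]. Its proof uses Ramsey factorisations [3], located in the manner of [11, 16]. Passing a counter value between neighbouring blocks of letters, and accepting malformed inputs, follows [1, 6]. Adams and Kechris [2] proved that the existence of Borel uniformisations of closed sets is complete for boldface $\mathbf\Sigma^1_2$. Section 6 adapts the method by which Todorčević and Vidnyánszky [17] generalised that theorem.

We prove the following for every fixed trace alphabet.

- Over a transitive forest, the game with unbounded buffers becomes complete if Duplicator first receives one natural number that may depend on Spoiler's run (Thm. 8). Witnesses of Baire class 2 suffice, and inclusion is in $\Pi^0_1$ (Thm. 9).
- Over any other alphabet, some inclusion between deterministic automata has no Borel witness, and inclusion is $\Pi^1_2$-complete (Thm. 14). This yields several characterisations of transitive forests (Thm. 15).
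- Over these other alphabets, the Baire classes that are needed include all recursive ordinals and have supremum $\delta^1_2$. The existence of a Borel witness is $\Sigma^1_2$-complete (Thm. 18).

## 2 Büchi Automata, Traces and Witnesses

We write NBA for nondeterministic Büchi automaton. The set $\mathit{ARun}(\mathcal A)$ of accepting runs carries the usual prefix topology. If $\mathcal A$ is deterministic, this space is homeomorphic to $L(\mathcal A)$, and we identify the two.

A *trace alphabet* is a tuple $\sigma=(\Sigma_1,\dots,\Sigma_k)$ of finite alphabets with union $\Sigma$. Two letters are *dependent* if some $\Sigma_i$ contains both, and *independent* otherwise. The independent pairs are the edges of the *independence graph*. We call $\sigma$ a transitive forest if this graph is one.

Let $\pi_i$ be the projection onto $\Sigma_i$. Finite or infinite words $u,v$ are *equivalent*, written $u\sim v$, if $\pi_i(u)=\pi_i(v)$ for all $i$. A word is determined by its projections onto sets of at most two letters. Hence $u\sim v$ iff $u$ and $v$ have the same projection onto $\{a,b\}$ for all dependent $a,b$, including $a=b$. In that case, matching the $n$-th occurrences of each letter in $u$ and $v$ preserves the order of dependent letters. The *trace closure* $[L]_\sigma$ consists of the words equivalent to a word in $L$.

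A *witness* for $L(\mathcal A)\subseteq[L(\mathcal B)]_\sigma$ is a function $f\colon\mathit{ARun}(\mathcal A)\to\mathit{ARun}(\mathcal B)$ such that $\rho$ and $f(\rho)$ always have equivalent labels. Such functions are called trace-preserving in [9].

Boldface symbols denote topological classes and lightface symbols effective ones [12, 14]. A function has *(Baire) class* $\alpha$ if preimages of open sets are in $\mathbf\Sigma^0_{\alpha+1}$. Class 0 means continuous, and a function is Borel iff it has some countable class. The *rank* of a valid inclusion is the least class of a witness, or $\infty$ if no witness is Borel.

## 3 Multi-Buffer Simulation with Advice

We use the game of [9] with all buffers unbounded. In each round, Spoiler adds one transition to his run of $\mathcal A$. Duplicator then adds any finite number of transitions, possibly none, to her run of $\mathcal B$. If $w$ and $v$ are their current labels, her run is *legal* if $\pi_i(v)$ is a prefix of $\pi_i(w)$ for all $i$. She must keep her run legal.

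A strategy *beats* $\rho\in\mathit{ARun}(\mathcal A)$ if its answer to $\rho$ is an accepting run on an equivalent word. Multi-buffer simulation holds if one strategy beats all accepting runs. We consider two relaxations.

- $\mathcal A\sqsubseteq^{\mathsf{adv}}_\sigma\mathcal B$ holds if there are strategies $\theta_0,\theta_1,\dots$ such that every accepting run is beaten by some $\theta_n$. The number $n$ is the *advice*.
- $\mathcal A\sqsubseteq^{\mathsf{rnd}}_\sigma\mathcal B$ holds if there are strategies $\theta_\zeta$, whose moves are Borel functions of a sequence $\zeta\in2^\omega$ of fair coin tosses, such that every fixed accepting run is beaten with positive probability.

The next lemma lets us ignore legality when designing strategies. Its argument is that of [9, Lemma 17].

**Lemma 1.** *Suppose an algorithm reads an infinite word $w$ and gradually outputs a finite or infinite run $G(w)$ of $\mathcal B$. Then one computable strategy beats all accepting runs of $\mathcal A$ whose label $w$ is such that $G(w)$ is accepting and has a label equivalent to $w$.*

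*Proof.* In round $n$, Duplicator simulates $n$ steps of the algorithm, which inspect at most $n$ letters. She extends her run to the longest legal prefix of the output. Legal runs remain legal in later rounds. If the label of $G(w)$ is equivalent to $w$, then each finite prefix of $G(w)$ is eventually both computed and legal. ∎

**Theorem 2.** *If $\mathcal A\sqsubseteq^{\mathsf{adv}}_\sigma\mathcal B$, then $L(\mathcal A)\subseteq[L(\mathcal B)]_\sigma$ holds with rank at most 2, and $\mathcal A\sqsubseteq^{\mathsf{rnd}}_\sigma\mathcal B$. If $\mathcal A\sqsubseteq^{\mathsf{rnd}}_\sigma\mathcal B$, then the inclusion holds and has a Borel witness.*

*Proof.* Let $X_n$ be the set of runs beaten by $\theta_n$. A run lies in $X_n$ iff, for every $m$, there is a round by which Duplicator has visited accepting states $m$ times and consumed Spoiler's first $m$ letters. So $X_n$ is $\mathbf\Pi^0_2$, and the answer of $\theta_n$ is continuous on $X_n$. Answer each $\rho$ using the least $n$ with $\rho\in X_n$. This witness is continuous on each of the $\mathbf\Sigma^0_3$ sets $X_n\setminus\bigcup_{m<n}X_m$, so it has class 2. Choosing $\theta_n$ with probability $2^{-n-1}$ shows $\mathcal A\sqsubseteq^{\mathsf{rnd}}_\sigma\mathcal B$.

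For the last claim, the set $\{(\rho,\zeta)\mid\theta_\zeta\text{ beats }\rho\}$ is Borel, and its section at each $\rho$ has positive measure. Every such set contains the graph of a total Borel function $s$ [12, Cor. 18.7]. The answer of $\theta_{s(\rho)}$ to $\rho$ defines a Borel witness. ∎

**Example 3.** Let $a,b$ be distinct letters of any trace alphabet, and let $\mathcal A$ be the one-state automaton for $\{a,b\}^\omega$. Let $K\subseteq\{a,b\}^\omega$ be $\omega$-regular and trace closed. Let $\mathcal B$ choose, with its first transition, between an automaton for $K$ and one for $\{a,b\}^\omega\setminus K$. Under any witness, $K$ is the preimage of a clopen set.

For $K=\{b^\omega\}$, take both components deterministic. The map sending $w$ to the unique accepting run on $w$ has class 1. Since $K$ is not open, the rank is 1.

Now let $K$ consist of the words with infinitely many $a$'s. Take a deterministic automaton for $K$ and, for the complement, one that guesses a position after the last $a$. The advice can name the component and this position, so $\mathcal A\sqsubseteq^{\mathsf{adv}}_\sigma\mathcal B$. Since $K\notin\mathbf\Sigma^0_2$, the rank is 2.

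## 4 Completeness

In this section $\sigma$ is a transitive forest. We remove a finite prefix of Spoiler's word and cut the rest into factors that Duplicator can treat one at a time. The first step works over any alphabet.

**Lemma 4.** *From an NBA $\mathcal B$ and $x\in\Sigma^*$ one can compute an NBA $\mathcal B_x$ such that $xw\in[L(\mathcal B)]_\sigma$ iff $w\in[L(\mathcal B_x)]_\sigma$. An accepting run of $\mathcal B_x$ on $v$ can be translated, computably and step by step, into an accepting run of $\mathcal B$ on a word equivalent to $xv$.*

*Proof.* By iteration it suffices to treat a letter $x=a$. The words equivalent to $aw$ are the words $v_0av_1$ such that all letters of $v_0$ are independent of $a$ and $v_0v_1\sim w$.

Let $\mathcal B_a$ consist of two copies of $\mathcal B$, with the initial state in the first and the accepting states in the second. The first copy keeps only the transitions on letters independent of $a$. For every letter $b$ and every $ab$-labelled path from $p$ to $q$ in $\mathcal B$, add a $b$-transition from $p$ in the first copy to $q$ in the second. Then $\mathcal B_a$ accepts exactly the words $v_0v_1$ with $v_0$ independent of $a$ and $v_0av_1\in L(\mathcal B)$. The translation reinserts the omitted $a$-transition. ∎

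**Notation.** Let $\emptyset\ne\Gamma\subseteq\Sigma$. A word in $\Gamma^\omega$ is *$\Gamma$-recurrent* if it contains every letter of $\Gamma$ infinitely often. Let $Z$ be the set of letters of $\Gamma$ that are independent of all other letters of $\Gamma$. Write $\bar u$ for $u$ with the letters of $Z$ deleted. For $\Gamma$-recurrent $w$,
$$v\sim w\iff v\text{ is $\Gamma$-recurrent and }\bar v\sim\bar w.\tag{1}$$

Every nonempty finite connected graph without an induced four-vertex path or cycle has a vertex adjacent to all others [18]. Such a vertex of $\Gamma\setminus Z$ would belong to $Z$. So if $Z\ne\Gamma$, the independence graph on $\Gamma\setminus Z$ is disconnected. We then fix a partition of $\Gamma\setminus Z$ into nonempty sets $\Gamma_0,\Gamma_1$ such that every letter of $\Gamma_0$ depends on every letter of $\Gamma_1$. Let $S$ be the set of $u\in\Gamma^+$ such that $\bar u$ begins in $\Gamma_0$ and ends in $\Gamma_1$. If $Z=\Gamma$, let $S=\Gamma^+$. In both cases $S$ is closed under concatenation.

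**Lemma 5.** *Let $u_0,u_1,\dots$ be a nonempty finite or infinite sequence in $S$. Let $v$ be a word over $\Gamma$, finite or infinite accordingly, with $\bar v\sim\bar u_0\bar u_1\cdots$. Then $v=v_0v_1\cdots$ for finite words $v_i$ with $\bar v_i\sim\bar u_i$.*

*Proof.* If $Z=\Gamma$, any factorisation will do. Otherwise consider a letter occurrence in $\bar u_i$ and one in $\bar u_{i+1}$. If they lie in different parts of the partition, they are dependent. If both lie in $\Gamma_0$, the last letter of $\bar u_i$ stands between them and depends on both. If both lie in $\Gamma_1$, the first letter of $\bar u_{i+1}$ does so. In each case the two occurrences keep their order in $\bar v$. Hence $\bar v$ splits into consecutive factors equivalent to the $\bar u_i$, and we cut $v$ at corresponding places. ∎

Fix an NBA $\mathcal C$. The *events* of a finite path are the letters of $Z$ on it, together with a symbol $\checkmark$ if one of its transitions enters an accepting state. The *type* $\tau(u)$ of $u\in S$ is the set of triples $(p,E,q)$ such that some path from $p$ to $q$, possibly empty, has event set $E$ and a label $v\in\Gamma^*$ with $\bar v\sim\bar u$. There are finitely many candidates for $\bar v$, so $\tau(u)$ is computable by graph search.

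Types are multiplied by composing $(p,E,q)$ and $(q,E',r)$ to $(p,E\cup E',r)$. By Lemma 5, $\tau$ is a homomorphism from $S$ into a finite semigroup. A sequence of types $t_0,t_1,\dots$ is *accepting* if there are triples $(q_i,E_i,q_{i+1})\in t_i$, with $q_0$ initial, such that each element of $Z\cup\{\checkmark\}$ lies in infinitely many $E_i$.

**Lemma 6.** *Let $w=u_0u_1\cdots$ be $\Gamma$-recurrent, with all $u_i\in S$. Then $w\in[L(\mathcal C)]_\sigma$ iff $\tau(u_0),\tau(u_1),\dots$ is accepting. Given triples that show acceptance, any paths realising them for $u_0,u_1,\dots$ concatenate to an accepting run on a word equivalent to $w$.*

*Proof.* An accepting run on a word $v\sim w$ splits by (1) and Lemma 5 into paths that provide the triples. Conversely, the concatenated paths form an accepting run. Its label $v$ satisfies $\bar v\sim\bar w$ and contains every letter of $Z$ infinitely often. So $v\sim w$ by (1). ∎

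For a sequence $t,e,e,e,\dots$, acceptance is a generalised Büchi condition on a finite graph. It is therefore decidable, and when it holds one can compute an ultimately periodic choice of triples.

Duplicator has to find a suitable factorisation while reading. Write $w[i,j)$ for the factor at positions $i,\dots,j-1$. The *cutting procedure* for a type $e$ starts with $i=0$. It searches for $j,k,l$ with $i<j<k<l$ such that $w[i,j)$, $w[j,k)$ and $w[k,l)$ lie in $S$ and the first two have type $e$. It then emits $w[i,j)$ and continues with $i:=j$.

**Lemma 7.** *Let $e=e^2$, and let $w$ be an infinite product of words in $S$ of type $e$. Then the cutting procedure for $e$ emits infinitely many factors of $w$.*

*Proof.* Let $M$ be the set of boundaries in the given product. We show the following invariant: for all sufficiently large $m\in M$, the word $w[i,m)$ lies in $S$ and has type $e$. It holds for $i=0$.

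If it holds for $i$, then any sufficiently large $j<k<l$ in $M$ qualify, so the search ends. Let $j,k,l$ be the positions actually found. For large $m\in M$, the word $w[k,m)$ has a prefix and a suffix in $S$, so it lies in $S$. Hence $w[j,m)\in S$, and
$$\tau(w[j,m))=e\,\tau(w[k,m))=ee\,\tau(w[k,m))=\tau(w[i,m))=e.$$
So the invariant holds for $j$. ∎

**Theorem 8.** *Over a transitive forest, $L(\mathcal A)\subseteq[L(\mathcal B)]_\sigma$ iff $\mathcal A\sqsubseteq^{\mathsf{adv}}_\sigma\mathcal B$. The strategies can be chosen computable and dependent only on $\mathcal B$ and the letters played. Moreover, $[L(\mathcal B)]_\sigma\in\mathbf\Delta^0_3$.*

*Proof.* A *hint* is a tuple $h=(x,\Gamma,u_0,e)$ with $x\in\Sigma^*$, $u_0\in S$ and $e$ an idempotent type. Here $S$ and the types refer to $\Gamma$ and $\mathcal C=\mathcal B_x$. There are countably many hints. Let $W_h$ be the set of words $xu_0w'$ such that $w'$ is $\Gamma$-recurrent and the cutting procedure for $e$ emits infinitely many factors of $w'$. This set is $\mathbf\Pi^0_2$.

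The sets $W_h$ cover $\Sigma^\omega$. Given $w$, let $\Gamma$ be its set of infinitely occurring letters. Some suffix of $w$ is an infinite product of words in $S$. Indeed, if $Z\neq\Gamma$, we can cut at each sufficiently late change from $\Gamma_1$ to $\Gamma_0$, ignoring $Z$. By Ramsey's theorem, consecutive factors can be merged so that
$$w=xu_0u_1u_2\cdots,\qquad u_i\in S,\qquad\tau(u_1)=\tau(u_2)=\dots=e=e^2.\tag{2}$$
Lemma 7 gives $w\in W_h$ for $h=(x,\Gamma,u_0,e)$.

Call $h$ *positive* if $\tau(u_0),e,e,\dots$ is accepting. Apply Lemmas 4 and 6 to the emitted factorisation. They show that $W_h$ is contained in $[L(\mathcal B)]_\sigma$ if $h$ is positive, and disjoint from it otherwise. Thus both the closure and its complement are $\mathbf\Sigma^0_3$.

For positive $h$, consider the following algorithm. It fixes an ultimately periodic accepting choice of triples and skips the prefix $xu_0$ of its input. For $u_0$, and then for each factor emitted by the cutting procedure, it finds a path of $\mathcal B_x$ realising the next triple. It translates the resulting run as in Lemma 4. On every $w\in W_h$ it outputs an accepting run of $\mathcal B$ on a word equivalent to $w$.

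Lemma 1 turns this algorithm into a strategy $\theta_h$. For the other hints, let $\theta_h$ always skip. If the inclusion holds, every accepting run of $\mathcal A$ is beaten by some $\theta_h$. The converse is Thm. 2. ∎

**Theorem 9.** *Over a transitive forest, if $L(\mathcal A)\setminus[L(\mathcal B)]_\sigma$ is nonempty, then it contains an ultimately periodic word. The inclusion problem is in $\Pi^0_1$.*

*Proof.* Take a counterexample $w$, factorised as in (2), and an accepting run of $\mathcal A$ on it. Choose $1\le i<j$ such that the run is in the same state before $u_i$ and before $u_j$, visits an accepting state in between, and $u=u_i\cdots u_{j-1}$ contains all of $\Gamma$. Then $xu_0\cdots u_{i-1}u^\omega\in L(\mathcal A)$. After $x$, this word has the same sequence of types as $w$. By Lemmas 4 and 6 it is a counterexample too.

By rotating the period, any ultimately periodic word can be written effectively as $xu^\omega$ with $u\in S$, where $\Gamma$ is the set of letters of $u$. It lies in $[L(\mathcal B)]_\sigma$ iff $\tau(u),\tau(u),\dots$ is accepting for $\mathcal B_x$. This is decidable, as is membership in $L(\mathcal A)$. Hence non-inclusion is recursively enumerable. ∎

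The alphabet $(\{a,b\},\{c\})$ is a transitive forest. Over it, simulation with capacities $(\omega,0)$ is $B\Sigma^1_1$-hard [9, Cor. 11]. That approximation is therefore much harder than the problem it approximates.

## 5 Incompleteness

In this section and the next, $\sigma$ is not a transitive forest. Then there are distinct letters $a,b,c,d$ such that

- the pairs $(a,b)$ and $(c,d)$ are dependent, and
- the pairs $(d,a)$, $(a,c)$ and $(c,b)$ are independent.

The pair $(b,d)$ distinguishes the path from the cycle. Our construction works in both cases.

A relation $R\subseteq2^\omega\times2^\omega$ is *total* if all its sections $R_x$ are nonempty. A *selector* is a function $g$ with $(x,g(x))\in R$ for all $x$. We show that finding a selector for any $\Pi^0_2$ relation amounts to finding a witness for a trace inclusion.

We pass through *register machines*. Such a machine has a modulus $C\ge1$ and finitely many states, some of them *marked*. Its initial state $q_I$ is never re-entered, and its single register starts with value 1. It reads pairs $(\xi,\eta)\in\{0,1,2\}\times\{0,1\}$. For each state $q$, each $j\in\{1,\dots,C\}$ and each pair, it has one instruction $(q',\lambda)$, where $0<\lambda\le C$ and both $\lambda j$ and $\lambda C$ are integers. This instruction applies when the register is congruent to $j$ modulo $C$. It changes the state to $q'$ and multiplies the register by $\lambda$. An infinite input is accepted if marked states occur infinitely often.

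An input $(\xi_i,\eta_i)_{i\ge0}$ *carries* $(x,y)\in2^\omega\times2^\omega$ if deleting the pairs with $\xi_i=2$ leaves $(x(0),y(0)),(x(1),y(1)),\dots$.

**Lemma 10.** *From a $\Pi^0_2$ relation $R$ one can compute a register machine with the following properties.*

1. *It accepts every input that carries a pair from $R$.*
2. *There is an infinite $J\subseteq\mathbb N$ such that every accepted input with $\{i\mid\xi_i\ne2\}=J$ carries a pair from $R$.*

*Proof.* By the standard normal form, we obtain a decidable set $V$ such that $(x,y)\in R$ iff $(x[0,n),y[0,n))\in V$ for infinitely many $n$. Build a deterministic counter machine [13] that repeats the following stage. It receives two bits in a *reading* state, appends them to two stored words, and passes through a marked state iff the resulting pair is in $V$. Marked states and the initial state are not reading states.

Encode the counters as exponents of distinct primes, and let $C$ be the product of these primes. Zero tests depend only on the residue modulo $C$. Each update multiplies by 1, by a prime, or by the inverse of a prime dividing the register.

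The register machine drives this computation. In a reading state it waits if $\xi=2$, and otherwise receives $(\xi,\eta)$. In any other state it performs one computation step if $\xi=2$. If $\xi\ne2$, the bits have arrived too early, and it enters a marked state that it never leaves. This gives the first property.

For each $n$ there are finitely many histories of $n$ stages, and every stage terminates. So the elements of $J$ can be spaced widely enough that no bits arrive early, whatever their values. This gives the second property. ∎

Let $\mathcal A_*$ be a fixed deterministic Büchi automaton for the words
$$w=\prod_{i\ge0}a^{m_i+2}\,b\,c^{n_i+2}\,d\qquad(m_i,n_i\in\mathbb N)\tag{3}$$
in which $\xi_i:=n_i\bmod3$ differs from 2 infinitely often. Let $\mathrm{in}(w)\in2^\omega$ be the sequence of those $\xi_i$ that differ from 2. This map is continuous on $L(\mathcal A_*)$.

**Lemma 11.** *From a $\Pi^0_2$ relation $R$ one can compute a deterministic Büchi automaton $\mathcal B_R$ for which there are continuous maps*
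$$\Phi\colon L(\mathcal A_*)\times2^\omega\to\Sigma^\omega,\qquad\iota\colon2^\omega\to L(\mathcal A_*),\qquad\Psi\colon L(\mathcal B_R)\to2^\omega$$
*with $\mathrm{in}(\iota(x))=x$ and the following properties.*

1. *If $(\mathrm{in}(w),y)\in R$, then $w\sim\Phi(w,y)\in L(\mathcal B_R)$.*
2. *If $\iota(x)\sim v\in L(\mathcal B_R)$, then $(x,\Psi(v))\in R$.*
3. *Every ultimately periodic word of $L(\mathcal A_*)$ lies in $[L(\mathcal B_R)]_\sigma$.*

*Proof.* Take the machine and the set $J$ from Lemma 10. Fix five distinct *headers* $h_0,\dots,h_4$, each consisting of two $a$'s and two $c$'s. A *segment* is a word $h\,s\,b\,t\,d$, where $h$ is a header and $s,t\in\{a,c\}^*$.

Let $v$ be an infinite product of segments, the $i$-th having parts $s_i$ and $t_i$. Put $r_0=0$ and $r_{i+1}=|t_i|_a$. Both $v$ and the word $w$ in (3) project to $(bd)^\omega$ on $\{b,d\}$. Comparing their projections onto $\{a,b\}$ and $\{c,d\}$ shows that $v\sim w$ iff
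$$r_i+|s_i|_a=m_i\quad\text{and}\quad|s_i|_c+|t_i|_c=n_i\qquad\text{for all }i.\tag{4}$$
So $r_i$ counts the $a$'s of block $i$ that are read ahead of time. The register will hold $r_i+1$.

*The automaton.* The main states of $\mathcal B_R$ are the machine states and three states $\mathsf{stop},\mathsf{mid},\mathsf{ok}$. The initial state is $q_I$. The accepting states are the marked states and $\mathsf{ok}$. Between main states the automaton reads one segment according to the following table, where $q$ ranges over the machine states.

| rule | from | header | $s$ | $t$ | to |
|---|---|---|---|---|---|
| step | $q$ | $h_\eta$ | $(ac)^*$ | $c^{j-1}a^{\lambda j-1}(c^Ca^{\lambda C})^*$ | $q'$ |
| quit | $q$ | $h_2$ | $a^*$ | $c^*$ | $\mathsf{stop}$ |
| unequal | $q_I,\mathsf{stop}$ | $h_3$ | $(ac)^*(a^+\cup c^+)$ | $\varepsilon$ | $\mathsf{ok}$ |
| short | $q_I,\mathsf{stop}$ | $h_4$ | $a^*$ | $(c\,a^{\le C})^*a^{<C}$ | $\mathsf{mid}$ |
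| confirm | $\mathsf{mid}$ | $h_4$ | $\varepsilon$ | $c^*$ | $\mathsf{ok}$ |
| copy | $\mathsf{ok}$ | $h_2$ | $a^*$ | $c^*$ | $\mathsf{ok}$ |

There is one step rule for each $(q,j,\xi,\eta)$, with $(q',\lambda)$ the corresponding instruction. It additionally requires $|st|_c\equiv\xi\pmod3$. The words $t$ in its pattern satisfy
$$|t|_c+1\equiv j\pmod C,\qquad|t|_a+1=\lambda(|t|_c+1).\tag{5}$$
The pattern contains exactly one word for each value of $|t|_c$ satisfying this congruence.

A step segment determines $\eta$, $\xi$ and $j$. So the rules leaving a main state describe pairwise disjoint regular sets. Each segment ends with its only $d$. The automaton can therefore run deterministic finite automata for these sets in parallel and enter the next main state on reading $d$. Thus $\mathcal B_R$ is deterministic.

Call an index $i$ of $w$ *good* if $m_i=n_i$ and $m_{i+1}\ge C(n_i+1)$, and *bad* otherwise. Suppose $i$ is good and segment $i$ is a step. Then (4) forces $s_i=(ac)^{m_i-r_i}$ and $|t_i|_c=r_i$. By (5), the segment executes the instruction for register value $r_i+1$ and input $(\xi_i,\eta)$, and the new register value is $r_{i+1}+1$. Conversely, if $i$ is good and $r_i\le m_i$, then such a segment exists for either $\eta$, and
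$$r_{i+1}<C(r_i+1)\le C(n_i+1)\le m_{i+1}.$$
Hence steps can be continued for as long as the indices are good.

*Properties 1 and 3.* Given $w$ and $y$, choose the $\eta_i$ so that $(\xi_i,\eta_i)_i$ carries $(\mathrm{in}(w),y)$, with $\eta_i=0$ whenever $\xi_i=2$. If all indices are good, let $\Phi(w,y)$ consist of the steps with headers $h_{\eta_i}$. By Lemma 10, this word is accepted if $(\mathrm{in}(w),y)\in R$.

Otherwise let $i$ be the first bad index. If $i>0$, use the same steps before segment $i-1$, and use *quit* in segment $i-1$. In either case, segment $i$ begins in $q_I$ or $\mathsf{stop}$ with $r_i=0$. There are two possibilities.

- If $m_i\ne n_i$, use *unequal* with $|s_i|_a=m_i$ and $|s_i|_c=n_i$.
- Otherwise $m_{i+1}<C(n_i+1)$. Use *short* with $s_i=a^{m_i}$, $|t_i|_c=n_i$ and $|t_i|_a=m_{i+1}$, followed by *confirm*.

Then use *copy* forever. All remaining lengths are dictated by (4). The resulting word is equivalent to $w$ and is accepted regardless of $y$.

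Segment $l$ of $\Phi(w,y)$ depends only on the $m_i,n_i$ with $i\le l+2$ and on finitely many bits of $y$. So $\Phi$ is continuous. An ultimately periodic word of $L(\mathcal A_*)$ has bounded $m_i$, and hence a bad index. This proves properties 1 and 3.

*Property 2.* Given $x$, write its bits on the positions in $J$ and write 2 elsewhere, obtaining a sequence $(\xi_i)_i$. Let $N_0=0$ and $N_{i+1}=C(N_i+1)$. Define $\iota(x)$ by $m_i=n_i=3N_i+\xi_i$. All its indices are good. Let $\Psi(v)$ record, for each position in $J$, whether that segment of $v$ has header $h_1$. Both maps are continuous.

Suppose $\iota(x)\sim v\in L(\mathcal B_R)$. A segment $i$ beginning in $q_I$ or $\mathsf{stop}$ has $r_i=0$. By (4), using *unequal* there implies $m_i\neq n_i$. Using *short* and then *confirm* implies $m_{i+1}=|t_i|_a<C(n_i+1)$. Both are impossible. No other rule leaves $\mathsf{stop}$, so *quit* is not used either. Thus all segments are steps, and they describe an accepting computation on an input that carries $(x,\Psi(v))$ at the positions $J$. Lemma 10 gives $(x,\Psi(v))\in R$. ∎

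**Corollary 12.** *The inclusion $L(\mathcal A_*)\subseteq[L(\mathcal B_R)]_\sigma$ holds iff $R$ is total. It has a witness of class $\alpha$ iff $R$ has a selector of class $\alpha$.*

*Proof.* A selector $g$ gives the witness $w\mapsto\Phi(w,g(\mathrm{in}(w)))$. A witness $f$ gives the selector $\Psi\circ f\circ\iota$. Pairing and composing with continuous maps preserve class $\alpha$. ∎

Total Borel relations without Borel selectors are classical [12, §18]. We need an effective example, in a form that will also serve in Section 6.

A *circuit* is a nonempty tree $T\subseteq\mathbb N^*$ of *gates*, with a set $U_\gamma\subseteq\{0,1\}^*$ for each gate $\gamma$. We code circuits by characteristic functions. By adding the root and taking the largest prefix-closed subset, we let every $u\in2^\omega$ code a circuit. A *valuation* of a circuit on $t\in2^\omega$ is a map $y\colon\mathbb N^*\to\{0,1\}$ that vanishes outside $T$ and satisfies, for all $\gamma\in T$,
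$$y(\gamma)=1\iff t\text{ has no prefix in }U_\gamma\text{ and all children of $\gamma$ have value }0.\tag{6}$$
We regard $y$ as an element of $2^\omega$. Being a valuation is a $\Pi^0_2$ property of $(u,t,y)$.

A well-founded circuit has exactly one valuation on each $t$. It *defines* the set of those $t$ on which its root has value 1. Single gates define all closed sets, and adding a root yields the complement of a countable union. So every Borel set is defined by a well-founded circuit.

**Lemma 13.** *Every circuit has a valuation on every input. The total $\Pi^0_2$ relation $R_\infty=\{(u,y)\mid y\text{ is a valuation of }u\text{ on }u\}$ has no Borel selector.*

*Proof.* Order the maps $T\to\{0,1\}$ pointwise, using $0<1$ at even depths and $1<0$ at odd depths. The right side of (6) defines a monotone operator on this complete lattice, so it has a fixed point.

Suppose $g$ is a Borel selector. Some well-founded circuit $u_0$ defines the Borel set $\{u\mid g(u)(\varepsilon)=0\}$. Since $g(u_0)$ is its unique valuation on $u_0$, we get $g(u_0)(\varepsilon)=1$ iff $g(u_0)(\varepsilon)=0$, a contradiction. ∎

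**Theorem 14.** *If $\sigma$ is not a transitive forest, then some inclusion between deterministic Büchi automata holds but has no Borel witness. The inclusion problem over $\sigma$ is $\Pi^1_2$-complete, even for deterministic automata with the first one fixed.*

*Proof.* For the first claim, apply Cor. 12 to $R_\infty$. Inclusion is in $\Pi^1_2$ by its definition. Every $\Sigma^1_1$ set is the projection of a $\Pi^0_2$ set along $2^\omega$, so totality of $\Pi^0_2$ relations is $\Pi^1_2$-hard. Cor. 12 reduces this problem to inclusion. ∎

Together with Section 4, this gives the dichotomy.

**Theorem 15.** *For every trace alphabet $\sigma$, the following are equivalent.*

1. *$\sigma$ is a transitive forest.*
2. *$\sqsubseteq^{\mathsf{adv}}_\sigma$ coincides with trace inclusion.*
3. *$\sqsubseteq^{\mathsf{rnd}}_\sigma$ coincides with trace inclusion.*
4. *Every valid inclusion has a witness of class 2.*
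5. *Every valid inclusion has a Borel witness.*
6. *The trace closure of every $\omega$-regular language is Borel.*
7. *Every invalid inclusion has an ultimately periodic counterexample.*

*Proof.* Statement 1 implies the others by Thms. 2, 8 and 9. Suppose it fails. Then statements 2–5 fail by Thms. 2 and 14. By Lemma 11, $\iota^{-1}([L(\mathcal B_R)]_\sigma)$ is the projection of $R$. This can be a non-Borel $\Sigma^1_1$ set, so statement 6 fails. For $R=\emptyset$ the inclusion is invalid, and property 3 of Lemma 11 refutes statement 7. ∎

## 6 Ranks

Over a transitive forest with at least two letters, the ranks that occur are exactly 0, 1 and 2, by Thm. 15 and Example 3. We now turn to the other alphabets. Recall that $\delta^1_2$ is the supremum of the order types of $\Delta^1_2$ well-orders on $\mathbb N$.

**Lemma 16.** *For every well-order of type $\alpha\ge1$ on a set of natural numbers, there is a well-founded circuit, recursive in that order, whose valuation map $t\mapsto y$ has class $\alpha$ and no smaller class.*

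*Proof.* The gates are the sequences $(\beta_1,n_1)\cdots(\beta_l,n_l)$ with $\alpha>\beta_1>\dots>\beta_l$ and $n_i\in\mathbb N$, coded using the well-order. The height of such a gate is $\beta_l$, and the root has height $\alpha$. Each leaf returns its own bit of $t$. All other gates have $U_\gamma=\emptyset$.

We claim that a gate of height $\beta\ge1$ defines a set that is $\mathbf\Pi^0_\beta$-complete under continuous reductions. Membership follows by induction from (6). For hardness, write a given $\mathbf\Pi^0_\beta$ subset of $2^\omega$ as the complement of $\bigcup_nX_n$, where $X_n\in\mathbf\Pi^0_{\beta_n}$ and $\beta_n<\beta$. Here $\mathbf\Pi^0_0$ means clopen. Reduce $X_n$ to the child $(\beta_n,n)$, and reduce $\emptyset$ to every other child. These reductions can be combined because the children depend on disjoint sets of bits.

So every coordinate of the valuation is the characteristic function of a $\mathbf\Pi^0_\alpha$ set, and the map has class $\alpha$. A smaller class would put the set defined by the root into $\mathbf\Sigma^0_\alpha$, which is impossible. ∎

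To go beyond the recursive ordinals we use four standard facts; see [14, 4D.3–4, 4E.4–5, 4F.3] and [17, Fact 2.3]. Variables range over $2^\omega$, and $\omega_1^x$ is the least ordinal not recursive in $x$.

- **(F1)** If $P$ is $\Pi^1_1$, then so is $\exists z\in\Delta^1_1(x)\,P(x,z)$. Every $\Pi^1_1$ predicate of $x$ has the form $\exists y\in\Delta^1_1(x)\,\vartheta(x,y)$ with $\vartheta\in\Pi^0_2$. Number parameters are allowed.
- **(F2)** For every Borel function $g$ there is $p$ with $g(x)\in\Delta^1_1(x,p)$ for all $x$. A Borel relation $R$ has a Borel selector if there is $p$ such that every $R_x$ meets $\Delta^1_1(x,p)$.
- **(F3)** If $\omega_1^x<\omega_1^{x,z}$, then every nonempty $\Sigma^1_1(x)$ set meets $\Delta^1_1(x,z)$.
- **(F4)** Every $\Pi^1_1$ relation has a $\Pi^1_1$ uniformisation. Every nonempty $\Pi^1_1$ set has a $\Delta^1_2$ element.

**Lemma 17.** *From a $\Pi^1_1$ set $P\subseteq2^\omega\times2^\omega$ one can compute a total $\Pi^0_2$ relation $R_P$ with the following properties.*

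1. *If $P=\emptyset$, then $R_P$ has no Borel selector.*
2. *If $P=\{(z_0,z_1)\}$ and $z_0$ is a well-founded circuit, then $R_P$ has a Borel selector. If it has a selector of class $\alpha$, then the valuation map of $z_0$ has class $\alpha$.*

*Proof.* Read $x\in2^\omega$ as a triple $(u,p,t)$. Let $Q(x)$ say that some $(z_0,z_1)\in P\cap\Delta^1_1(x)$ has $z_0\ne u$. By (F1), write $Q(x)$ as $\exists y\in\Delta^1_1(x)\,\vartheta(x,y)$, using an index of $P$ as a number parameter. Define
$$R_P(x,y)\iff\vartheta(x,y)\ \text{ or }\ y\text{ is a valuation of $u$ on }t.$$
This relation is $\Pi^0_2$, and it is total by Lemma 13.

Let $g$ be a Borel selector, and take $p$ as in (F2). For $x=(u,p,t)$ we have $g(x)\in\Delta^1_1(x)$. So whenever $Q(x)$ fails, $g(x)$ is a valuation of $u$ on $t$. If $P=\emptyset$, then $u\mapsto g(u,p,u)$ is a Borel selector for $R_\infty$, contradicting Lemma 13. In the second case, $Q(z_0,p,t)$ fails for all $t$. Hence $t\mapsto g(z_0,p,t)$ is the valuation map of $z_0$, and its class is at most that of $g$.

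It remains to find a Borel selector in the second case. Put $z=(z_0,z_1)$. By (F2), it suffices to show that the section at each $x=(u,p,t)$ meets $\Delta^1_1(x,z)$. If $\omega_1^x<\omega_1^{x,z}$, this is (F3).

Suppose instead that $\omega_1^x=\omega_1^{x,z}$. Write $P$ as the set of $z'$ for which a tree $T_{z'}$, uniformly recursive in $z'$, is well-founded. The height $\beta$ of $T_z$ is below $\omega_1^z\le\omega_1^x$. So $\{z\}=\{z'\mid T_{z'}\text{ has height at most }\beta\}$ is a $\Sigma^1_1(x)$ singleton, and $z\in\Delta^1_1(x)$. If $u\neq z_0$, then $Q(x)$ holds and $\vartheta$ supplies the required element. If $u=z_0$, then the valuation of $u$ on $t$ is unique, and hence lies in $\Delta^1_1(x)$. ∎

**Theorem 18.** *Suppose $\sigma$ is not a transitive forest.*

1. *Every recursive ordinal is the rank of an inclusion over $\sigma$.*
2. *The ranks other than $\infty$ are smaller than $\delta^1_2$ and have supremum $\delta^1_2$.*
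3. *The existence of a Borel witness is $\Sigma^1_2$-complete.*

*All lower bounds hold for valid inclusions between $\mathcal A_*$ and deterministic automata.*

*Proof.* For the first claim, apply Cor. 12 to the graphs of the valuation maps in Lemma 16. The full relation gives rank 0.

For the upper bounds, code runs of arbitrary NBA $\mathcal A,\mathcal B$ in $2^\omega$. A Borel function on $2^\omega$ is given by a sequence of well-founded circuits, one for each output bit. The sequences that yield a witness form a $\Pi^1_1$ set, uniformly in $\mathcal A,\mathcal B$. Indeed, all circuits must be well-founded, and for every accepting run and all valuations on it, the root values must code an accepting run with an equivalent label. So the existence of a Borel witness is $\Sigma^1_2$.

If this set is nonempty, it has a $\Delta^1_2$ element by (F4). Joining its circuits below a common root gives a well-founded $\Delta^1_2$ tree, whose height $\beta$ is below $\delta^1_2$. By induction, a circuit of height at most $\beta$ defines a $\mathbf\Pi^0_{1+\beta}$ set. So the rank is at most $1+\beta<\delta^1_2$.

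Now let $1\le\alpha<\delta^1_2$. Lemma 16 gives a $\Delta^1_2$ circuit $z_0$ whose valuation map has least class $\alpha$. The set $\{z_0\}$ is $\Sigma^1_2$, so by (F4) it is the projection of a $\Pi^1_1$ singleton $P$. By Lemma 17 and Cor. 12, the inclusion obtained from $R_P$ has a Borel witness and rank at least $\alpha$. This proves the second claim.

Finally, let $X\subseteq\mathbb N$ be $\Sigma^1_2$. By (F4), there are uniformly $\Pi^1_1$ sets $P_n\subseteq2^\omega$ that are singletons for $n\in X$ and empty otherwise. Fix a recursive well-founded circuit $z_0$ and apply Lemma 17 to $\{z_0\}\times P_n$. Cor. 12 yields, computably in $n$, a valid inclusion that has a Borel witness iff $n\in X$. ∎

## 7 Conclusion and Further Work

The distance between multi-buffer simulation and trace inclusion depends on whether the independence graph has an induced four-vertex path or cycle. The table summarises the results for alphabets with at least two letters.

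| | transitive forests | all other trace alphabets |
|---|---|---|
| simulation with advice or randomness | complete | incomplete |
| ranks of valid inclusions | $0,1,2$ | all recursive ordinals, cofinally many below $\delta^1_2$, and $\infty$ |
| trace closures | always $\mathbf\Delta^0_3$ | some are non-Borel |
| inclusion problem | in $\Pi^0_1$ | $\Pi^1_2$-complete |
| existence of a Borel witness | same as inclusion | $\Sigma^1_2$-complete |

Three questions are left open here.

1. Thm. 18 gives the supremum of the ranks, but it does not say which non-recursive ordinals below $\delta^1_2$ occur.
2. For a single buffer, rank 0 is decidable [11], and rank at most 2 is language inclusion. We have not determined whether rank at most 1 is decidable.
3. Over the alphabets of Section 5, simulation with advice is a $\Sigma^1_2$ relation strictly between multi-buffer simulation and trace inclusion. Its exact complexity remains to be found.

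## References

[1] IJ. J. Aalbersberg, H. J. Hoogeboom. Characterizations of the decidability of some problems for regular trace languages. *Math. Systems Theory* 22, 1989.

[2] S. Adams, A. S. Kechris. Linear algebraic groups and countable Borel equivalence relations. *J. Amer. Math. Soc.* 13, 2000.

[3] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, Stanford University Press, 1962.

[4] C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42, 1995.

[5] K. Etessami. A hierarchy of polynomial-time computable simulations for automata. *CONCUR*, 2002.

[6] O. Finkel. Highly undecidable problems for infinite computations. *RAIRO Theor. Inform. Appl.* 43, 2009. arXiv:0901.0373.

[7] O. Finkel, J.-P. Ressayre, P. Simonnet. On infinite real trace rational languages of maximum topological complexity. arXiv:0801.0537.

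[8] M. Hutagalung. Topological characterisation of multi-buffer simulation. *Fundamenta Informaticae*, special issue on RP 2017, 2021.

[9] M. Hutagalung, N. Hundeshagen, D. Kuske, M. Lange, E. Lozes. Multi-buffer simulations for trace language inclusion. *GandALF*, EPTCS 226, 213–227, 2016. arXiv:1609.04098.

[10] M. Hutagalung, N. Hundeshagen, D. Kuske, M. Lange, E. Lozes. Multi-buffer simulations: Decidability and complexity. *Inform. and Comput.* 262, 2018.

[11] M. Hutagalung, M. Lange, E. Lozes. Buffered simulation games for Büchi automata. *AFL*, EPTCS 151, 2014.

[12] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] Y. N. Moschovakis. *Descriptive Set Theory*, 2nd edition. AMS, 2009.

[15] J. Sakarovitch. The "last" decision problem for rational trace languages. *LATIN*, 1992.

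[16] W. Thomas. A combinatorial approach to the theory of ω-automata. *Inform. and Control* 48, 1981.

[17] S. Todorčević, Z. Vidnyánszky. A complexity problem for Borel graphs. *Invent. Math.* 226, 2021. arXiv:1710.05079.

[18] E. S. Wolk. A note on "The comparability graph of a tree". *Proc. Amer. Math. Soc.* 16, 1965.
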